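\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Optimal Budget Rates for Drift Optimization]{Optimal Budget Rates for Drift Optimization\\ of Regulated Stochastic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines, up to a logarithmic factor, how accurately the drift optimization problem of Zhou, Honnappa and Pasupathy can be solved with a computational budget $B$. For Brownian noise, a convex Lipschitz path cost, and drifts of smoothness $\alpha\ge1$, the optimal error is $B^{-\min\{(2\alpha+1)/8,\,1/2\}}$. For drifts of bounded energy this is $B^{-3/8}$, compared with $B^{-1/7}$ from their sample average approximation bound and $B^{-1/4}$ from stochastic mirror descent. The rate is attained by an accelerated multilevel recursion that differentiates the slow components of the drift by likelihood ratios and the fast components pathwise. The cost need not be differentiable. A matching lower bound holds for all adaptive randomized methods in the variable subspace cost model. It shows that optimizing the drift is polynomially harder than evaluating one expected cost exactly when $\alpha<3/2$. Both bounds extend to Gaussian series rougher than Brownian motion.
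\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Drift optimization, introduced by Zhou, Honnappa and Pasupathy \cite{ZHP}, asks for the best deterministic shift of a regulated stochastic process:
\begin{equation}\label{opt}\tag{OPT}
\text{minimize } J(F):=\E\big[\tilde J\circ\Gamma(Z+F)\big]\qquad\text{subject to } F\in\cF .
\end{equation}
The driving process $Z$ takes values in $C=C([0,1];\R^d)$, which carries the supremum norm $\|\cdot\|$. The regulator $\Gamma:C\to C$ is Lipschitz, $\tilde J:C\to\R$ is a cost, and $\cF\subset C$ is convex and compact. We write $\Phi=\tilde J\circ\Gamma$ and $J^*=\min_{\cF}J$.

The main theorem of \cite{ZHP}, Theorem 3 there, concerns a sample average approximation (SAA) with $N$ paths of mesh $h$ and an $n$-dimensional set of drifts. After $k$ mirror descent steps, it bounds the expected optimality gap by
\begin{equation}\label{eq:old}
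\frac{c_1}{\sqrt k}+\frac{c_2}{\sqrt N}+c_3h^\beta+c_4g(n),
\end{equation}
where $\beta$ is the order of the path approximation and $g(n)$ is the error in approximating $\cF$. The work is $knN/h$. If $g(n)=n^{-\alpha}$, the best division of a budget $B$ makes \eqref{eq:old} of order $B^{-\alpha\beta/(\alpha+\beta+4\alpha\beta)}$.

We improve this rate to the best possible one. For Gaussian noise of regularity $\beta\le1/2$ and drifts of smoothness $\alpha\ge\beta+1/2$, the optimal error is $B^{-\gamma}$ up to a logarithmic factor, where
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{\frac{\beta(2\alpha+1)}{4\beta+2},\ \beta\Big\}.
\end{equation}

\subsection{Examples}
Two settings illustrate the result. Section~\ref{sec:def} checks that they meet our assumptions on $Z$ and $\cF$.

\begin{example}\label{ex:rbm}
Let $Z$ be a scalar Brownian motion, and let $\cF$ be a ball of $W_0^{1,2}$, the space of drifts with $F(0)=0$ and $\int_0^1|F'|^2<\infty$. Let $\Gamma(y)(t)=y(t)+\max_{u\le t}(-y(u))_+$ be the Skorokhod regulator. Each $\Gamma(y)(t)$ is convex in $y$. Hence $\Phi$ is convex and Lipschitz whenever $\tilde J$ is convex, Lipschitz and nondecreasing, as with linear holding, terminal or peak workload costs. This is the reflected Brownian model of \cite[Example 1]{ZHP}. It has $\alpha=1$, $\beta=1/2$ and $\gamma=3/8$. The weak order $1$ familiar from smooth payoffs is not available here, since the discretized reflection has bias of order $h^{1/2}$ \cite{AGP}.
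\end{example}

\begin{example}\label{ex:sobolev}
Let $Z$ be a $d$-dimensional Brownian motion with nonsingular covariance, and let $\Phi$ be any convex Lipschitz functional. Let $\cF$ be a closed convex set of drifts that vanish at $0$ and are bounded in the Sobolev space $H^\alpha$, $\alpha\ge1$. Constraints such as monotonicity or rate limits are allowed. Then $\gamma=\min\{(2\alpha+1)/8,1/2\}$.
\end{example}

\subsection{Contributions}
\begin{enumerate}
\item (Derivative Estimator) Proposition~\ref{prop:levels} shows that convexity alone forces the pathwise gradients on consecutive meshes to be close in mean square, and closer in the fast components of the drift. The likelihood ratio estimator is best in the slow components. For Brownian motion on mesh $h$, we switch from one to the other at frequency $h^{-1/3}$.

\item (Rate of Convergence) Theorem~\ref{thm:rate} is our replacement for \eqref{eq:old}. Its optimization term decays as $k^{-2}$, and a gradient sample has expected cost $O(\log(1/h))$. Corollary~\ref{cor:budget} deduces the error $O(B^{-\gamma}(\log B)^{5/2})$.

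\item (Lower Bound) Theorem~\ref{thm:lower} shows that every method has worst-case error at least $cB^{-\gamma}$. This holds even if the method chooses its own discretization spaces and sees the full subdifferential at each path it evaluates.
\end{enumerate}
The table compares the exponents of $1/B$. Its last three rows charge $O(1/h)$ for a full gradient on mesh $h$, whereas \cite{ZHP} charges $O(n/h)$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
Bound & Exponent & $\alpha=1,\ \beta=1/2$\\
\hline
SAA, as in \cite{ZHP} & $\alpha\beta/(\alpha+\beta+4\alpha\beta)$ & $1/7$\\
SAA, with the cheaper gradients & $\beta/(1+4\beta)$ & $1/6$\\
Stochastic mirror descent \cite{NJLS} & $\beta/(1+2\beta)$ & $1/4$\\
This paper, upper and lower & $\gamma$ & $3/8$\\
\hline
\end{tabular}
\end{center}

\subsection{Roadmap}
Section~\ref{sec:prior} discusses earlier work, and Section~\ref{sec:def} gives the cost model and the assumptions. Sections~\ref{sec:est}--\ref{sec:alloc} construct the estimator, prove the rate and allocate the budget. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conc} lists open questions. Several supporting lemmas are proved in the appendices.

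\section{Positioning and Prior Art}\label{sec:prior}

\subsection{Single-level methods.}
Stochastic mirror descent \cite{NJLS} draws a new path at each step. Up to logarithms, accuracy $\epsilon$ then takes $\epsilon^{-2}$ paths, each of cost $\epsilon^{-1/\beta}$. This is the best earlier guarantee we know of under our assumptions. For the Skorokhod regulator, \cite[Corollary 1]{ZHP} states \eqref{eq:old} with $c_1/k$ as its first term, which would raise the entry $1/6$ in the table to $1/5$. The entropy-free SAA bounds of Liu and Tong \cite{LT} bring the sample size of SAA in line with that of stochastic mirror descent, but they do not address the cost of a path.

\subsection{Multilevel methods.}
Multilevel Monte Carlo \cite{Heinrich,Giles} has been combined with stochastic approximation in general form \cite{DMG,HCH} and in PDE-constrained control \cite{MNT,BS,BGSV}. These analyses rest on a decay rate for the variance of gradient differences between levels, which is assumed or derived from regularity of the model. Such a rate is not evident for \eqref{opt}, because a small change in the path can move a subgradient of $\Phi$ by a constant amount.

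We borrow several tools. Random levels come from Rhee and Glynn \cite{RG}, and joint truncation in two indices from multi-index Monte Carlo \cite{HNT}. Likelihood ratio derivatives are classical \cite{Glynn}, and Burgos and Giles \cite{BG} use them together with pathwise derivatives in multilevel estimates of option sensitivities. The recursion is Lan's accelerated stochastic approximation \cite{Lan}, with bias handled as in \cite{dA}. Its use on objectives smoothed by noise follows \cite{DBW}. Lemma~\ref{lem:reverse} is a dimension-free Gaussian version of the reverse Poincar\'e inequalities for differences of convex functions in \cite{HPS} and \cite[Proposition 4.1]{DM}. What we add is the variance bound for each frequency, and the choice of estimator that it dictates.

\subsection{Information-based complexity.}
Our cost model is the variable subspace model of Creutzig, Dereich, M\"uller-Gronbach and Ritter \cite{CDMR}, combined with the local oracles of Nemirovski and Yudin \cite{NY}. In \cite{CDMR} the optimal error for integrating a Lipschitz functional of Brownian motion is shown to be $B^{-1/2}$ up to logarithms. From that work we take the use of the distance to a subspace to hide information from cheap evaluations. Maxima of affine functions indexed by a code appear in Feldman's lower bounds for empirical risk minimization \cite{Feldman}. We are not aware of an earlier lower bound for \eqref{opt}.

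\begin{remark}
The bound \eqref{eq:old} is stated for general $Z$ and $\cF$, with a Lipschitz constant that may depend on the path. Our assumptions are narrower: $Z$ is a Gaussian series, the drifts are at least half a derivative smoother than $Z$, and $\Phi$ is globally Lipschitz. Every example in \cite[Section 1.1]{ZHP} has Brownian noise and drifts of finite energy. We do not need the differentiability of $\tilde J$ and $\Gamma$ assumed there.
\end{remark}

\section{Key Definitions and Notation}\label{sec:def}
For vectors, $|\cdot|$ is the Euclidean norm, and $|\cdot|_1$, $|\cdot|_\infty$ are the $\ell_1$ and $\ell_\infty$ norms. We use two standard facts about a standard Gaussian vector $X$. If $\phi$ is Lipschitz and $Y$ is a square integrable random variable, then
\begin{equation}\label{eq:gauss}
\nabla_\theta\,\E\phi(X+\theta)=\E\nabla\phi(X+\theta)=\E[\phi(X+\theta)X],
\qquad |\E[YX]|\le(\E Y^2)^{1/2}.
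\end{equation}

\begin{definition}[Methods and Their Cost]\label{def:cost}
A \emph{method} fixes an increasing sequence $V_1\subset V_2\subset\cdots$ of finite-dimensional subspaces of $C$. It queries $\Phi$ at finitely many paths, chosen adaptively and possibly at random, and returns $\hat F\in\cF$. All its rules are measurable. A query at $y$ costs $\min\{\dim V_i:y\in V_i\}$. The reply is \emph{local}: two functionals that agree near $y$ give the same reply. The method has \emph{budget} $B$ if its expected total cost is at most $B$ for every $\Phi$ satisfying Assumption~\ref{ass:cost} below.
\end{definition}

Thus a piecewise linear path of dyadic mesh $h$ costs $O(1/h)$. The value, the subdifferential and all directional derivatives are local replies. Our method uses only the value and one subgradient.

\begin{definition}[Schauder Model]\label{def:schauder}
Let $d=1$ and $0<\beta\le1/2$. Put $p_0=1$ and $(T_0x)(t)=xt$. For $j\ge1$, put $p_j=2^{j-1}$, let $\Lambda_{j,i}$ be the tent of height one on $[(i-1)/p_j,i/p_j]$, and set
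\[
T_jx=\tfrac12p_j^{-\beta}\sum_{i=1}^{p_j}x_i\Lambda_{j,i},\qquad
\xi_j(y)_i=p_j^{\beta}\Big(2y\big(\tfrac{i-1/2}{p_j}\big)-y\big(\tfrac{i-1}{p_j}\big)-y\big(\tfrac{i}{p_j}\big)\Big).
\]
The \emph{Schauder model} is $Z=\sum_{j\ge0}T_jX_j$, with independent standard Gaussian vectors $X_j\in\R^{p_j}$. For $j\geq1$, the map $\xi_j$ reads off the $j$th block of coefficients of a uniformly convergent series $\sum_iT_ix_i$, and
\begin{equation}\label{eq:xi}
|\xi_j(y)|_\infty\le4p_j^\beta\|y\|.
\end{equation}
For $\beta=1/2$ this is L\'evy's construction of standard Brownian motion.
\end{definition}

\subsection{Key Assumptions}
Fix $K\ge1$, $0<\beta\le1/2$ and $\alpha\ge\beta+1/2$, and put
\[
s=\alpha-\beta-\tfrac12\ \ge0 .
\]

\begin{assumption}\label{ass:cost}
The functional $\Phi=\tilde J\circ\Gamma$ is convex and $L$-Lipschitz on $C$.
\end{assumption}

\begin{assumption}\label{ass:noise}
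$Z=\bar z+\sum_{j\ge0}T_jX_j$, where $\bar z\in C$ and the $X_j$ are independent standard Gaussian vectors of dimension $p_j\le K2^j$. The maps $T_j:\R^{p_j}\to C$ are linear and satisfy $\|T_jx\|\le K2^{-j\beta}|x|_\infty$.
\end{assumption}

\begin{assumption}\label{ass:drift}
$\cF=\{F_\theta=\sum_{j\ge0}T_j\theta_j:\theta\in\Theta\}$, where $\Theta$ is nonempty, convex and closed under coordinatewise limits, and $|\theta_j|\le K2^{-js}$ for all $\theta\in\Theta$ and $j\ge0$.
\end{assumption}

In the Schauder model, $\alpha$ is ordinary smoothness. If $F(0)=0$ and $F$ is in the H\"older class $C^\alpha$ with $\alpha\le2$, its second differences at scale $2^{-j}$ are $O(2^{-j\alpha})$. Hence $|\xi_j(F)|=O(2^{-js})$. If $\beta=1/2$, the $\xi_j(F)$ are the Haar coefficients of $F'$, so the same bound holds on bounded subsets of $H^\alpha$ for $1\le\alpha\le2$. Smoother classes lie in $H^2$, where $\gamma$ is already maximal. For Brownian motion in $\R^d$, apply the construction to each coordinate and multiply by a square root of the covariance matrix. This covers Examples~\ref{ex:rbm} and~\ref{ex:sobolev}.

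Assumption~\ref{ass:drift} remains true when $\alpha$ is lowered, and $\gamma$ is constant for $\alpha\ge2\beta+1/2$. In Sections~\ref{sec:est}--\ref{sec:alloc} we may therefore suppose that $s\le\beta$. We put
\begin{equation}\label{eq:tau}
\tau=\frac{1+2\beta}{1+\beta+s},\qquad\text{so that }\gamma=\beta/\tau .
\end{equation}
In those sections, $\lesssim$ hides constants that depend only on $K,\alpha,\beta$. The usual bound for a maximum of Gaussians gives
\begin{equation}\label{eq:block}
\E\|T_j(X_j+\theta_j)\|^2\lesssim(j+1)2^{-2j\beta}\qquad\text{whenever }|\theta_j|\le K .
\end{equation}

\section{Multilevel Derivative Estimator}\label{sec:est}
Fix integers $M\ge1$ and $0\le m\le M$, and put $h=2^{-M}$ and $n=2^m$. Let $\Theta_m$ be the set of truncations $(\theta_0,\dots,\theta_m,0,0,\dots)$ of elements of $\Theta$. It is convex and compact, and has dimension $O(n)$. The truncation error is
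\begin{equation}\label{eq:g}
g(n):=\sup_{\theta\in\Theta}\Big\|\sum_{j>m}T_j\theta_j\Big\|\lesssim n^{-(\beta+s)} .
\end{equation}
For the H\"older classes above, $g(n)$ is the error of linear interpolation and is $O(n^{-\alpha})$. For $l\ge0$ define
\[
\phi_l(x)=\Phi\Big(\bar z+\sum_{j\le l}T_jx_j\Big),\qquad
\Delta_l=\phi_l-\phi_{l-1},\qquad f_l(\theta)=\E\phi_l(X+\theta),
\]
with $\phi_{-1}=f_{-1}=0$. Write $\nabla_j$ for the gradient in block $j$. The convex function $\phi_l$ is almost surely differentiable at $X+\theta$, so any subgradient of $\Phi$ supplies its gradient there.

\subsection{Two Estimators of a Level Difference}
The following inequality takes the place of smoothness of the cost.

\begin{lemma}\label{lem:reverse}
Let $X$ be standard Gaussian in $\R^p$, and let $\mathsf N$ be a seminorm on $\R^p$. Suppose $u_1,u_2$ are convex and $1$-Lipschitz for $\mathsf N$, and $|u_1-u_2|\le\delta$ everywhere. Then
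\[
\E|\nabla u_1(X)-\nabla u_2(X)|^2\le4\delta\,\E\mathsf N(X).
\]
\end{lemma}

\begin{proof}
Mollification preserves the hypotheses, and the mollified gradients converge boundedly almost everywhere. So assume that $u_1,u_2$ are smooth with bounded Hessians, and put $u=u_1-u_2$. Gaussian integration by parts, applied to the field $u\nabla u$, gives
\[
\E|\nabla u|^2=\E[u\ip{X}{\nabla u}]-\E[u\tr\nabla^2u].
\]
Since $|\ip{X}{\nabla u_i}|\le\mathsf N(X)$, the first term is at most $2\delta\,\E\mathsf N(X)$. Convexity gives $|\tr\nabla^2u|\le\tr\nabla^2u_1+\tr\nabla^2u_2$. Another integration by parts gives $\E\tr\nabla^2u_i=\E\ip{X}{\nabla u_i}\le\E\mathsf N(X)$. So the second term also contributes at most $2\delta\,\E\mathsf N(X)$.
\end{proof}

For $\theta\in\Theta_m$ and $j\le l$, we want to estimate $b_{l,j}=\nabla_j(f_l-f_{l-1})(\theta)$. By \eqref{eq:gauss}, the pathwise and likelihood ratio estimators
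\[
P_{l,j}=\nabla_j\Delta_l(X+\theta),\qquad S_{l,j}=\Delta_l(X+\theta)X_j
\]
are both unbiased.

\begin{proposition}\label{prop:levels}
Under Assumptions~\ref{ass:cost}--\ref{ass:drift},
\begin{align*}
\E|P_{l,j}|^2&\lesssim L^2(l+1)2^{-(l+j)\beta}&&(j\le l),\\
\E|S_{l,j}|^2&\lesssim L^2(l+1)2^{j-2l\beta}&&(j<l),\\
|b_{l,j}|^2&\lesssim L^2(l+1)2^{-2l\beta}&&(j\le l).
\end{align*}
\end{proposition}

\begin{proof}
If $j=l$, then $P_{l,l}=\nabla_l\phi_l(X+\theta)$ has norm at most $LK2^{-l\beta}$. This gives the first and third bounds.

Let $j<l$, and put $\delta=L\|T_l(X_l+\theta_l)\|$. Then $|\Delta_l(X+\theta)|\le\delta$ for every value of $X_j$, and $\delta$ is independent of $X_j$. Hence $\E|S_{l,j}|^2\le p_j\E\delta^2$, and $|b_{l,j}|^2\le\E\delta^2$ by \eqref{eq:gauss}. Next, condition on all blocks other than $X_j$. As functions of $X_j$, the costs $\phi_l(X+\theta)$ and $\phi_{l-1}(X+\theta)$ satisfy Lemma~\ref{lem:reverse} with $\mathsf N(x)=L\|T_jx\|$. Therefore
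\[
\E|P_{l,j}|^2\le4L\,\E\delta\;\E\|T_jX_j\|.
\]
All three bounds now follow from \eqref{eq:block}.
\end{proof}

\subsection{The Combined Estimator}
We use whichever estimator has the smaller bound, and we drop the pairs whose effect on the objective is below the target accuracy. Set
\[
Y_{l,j}=\begin{cases}S_{l,j}&\text{if }j(1+\beta)<l\beta,\\ P_{l,j}&\text{otherwise,}\end{cases}
\qquad
\mathcal I=\{(l,j):0\le j\le\min(l,m),\ l\beta+js\le M\beta\}.
\]
Draw a level $l\in\{0,\dots,M\}$, independently of $X$, with probability $\omega_l$ proportional to $2^{-l}$. Thus $2^{-l-1}\le\omega_l\le2^{-l}$. The estimator $G=G(\theta)$ has blocks
\[
G_j=\omega_l^{-1}Y_{l,j}\ \text{ if }(l,j)\in\mathcal I,\qquad G_j=0\ \text{ otherwise}\qquad(0\le j\le m).
\]
It needs at most two queries, at levels $l$ and $l-1$. We measure drifts and gradients in the mutually dual norms
\[
|\theta|_{(s)}^2=\sum_{j\le m}2^{2js}|\theta_j|^2,\qquad |G|_{(-s)}^2=\sum_{j\le m}2^{-2js}|G_j|^2 .
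\]

\begin{proposition}\label{prop:G}
There are numbers $v\lesssim LM^{3/2}h^{\beta-\tau/2}$ and $b\lesssim LM^{3/2}h^\beta$, depending on $\Phi$ only through $L$, such that for all $\theta,\theta',\theta''\in\Theta_m$,
\[
\E|G(\theta)|_{(-s)}^2\le v^2,\qquad
|\ip{\E G(\theta)-\nabla f_M(\theta)}{\theta'-\theta''}|\le b .
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:levels},
\[
\E|G|_{(-s)}^2=\sum_{(l,j)\in\mathcal I}\omega_l^{-1}2^{-2js}\,\E|Y_{l,j}|^2
\lesssim L^2M\sum_{(l,j)\in\mathcal I}2^{\min(e_1,e_2)},
\]
where $e_1=l(1-2\beta)+j(1-2s)$ and $e_2=l(1-\beta)-j(\beta+2s)$. Both are nondecreasing in $l$, and $l\le M-js/\beta$ on $\mathcal I$. Hence
\[
e_1\le M(1-2\beta)+j(1-s/\beta),\qquad e_2\le M(1-\beta)-j(\beta+s+s/\beta).
\]
The first bound is nondecreasing in $j$ because $s\le\beta$, and the second is decreasing. They agree at $j=M\beta/(1+\beta+s)$, where both equal $M(\tau-2\beta)$. So each of the at most $(M+1)^2$ summands is at most $h^{2\beta-\tau}$. This proves the first claim.

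For the second, note that $\nabla_jf_M=\sum_{l=j}^Mb_{l,j}$, while $\E G_j$ is the same sum restricted to $\mathcal I$. Each omitted pair has $2^{-l\beta-js}<h^\beta$. Summing a geometric series in $l$ for each $j$, we get
\[
|\ip{\E G-\nabla f_M}{\theta'-\theta''}|\le\sum_{j\le m}2K2^{-js}\sum_{\substack{j\le l\le M\\(l,j)\notin\mathcal I}}|b_{l,j}|\lesssim LM^{3/2}h^\beta.\qedhere
\]
\end{proof}

\section{Rate of Convergence}\label{sec:rate}
Although $\Phi$ may be nonsmooth, $f_M$ is smooth. By Assumption~\ref{ass:noise} and Cauchy--Schwarz, $\phi_M$ is Lipschitz in the Euclidean norm with constant $L'=LK(1-2^{-2\beta})^{-1/2}$. Then \eqref{eq:gauss} shows that $\nabla f_M$ is $L'$-Lipschitz. Since $|\cdot|\le|\cdot|_{(s)}$,
\begin{equation}\label{eq:smooth}
f_M(\theta')\le f_M(\theta)+\ip{\nabla f_M(\theta)}{\theta'-\theta}+\tfrac{L'}2|\theta'-\theta|_{(s)}^2\qquad(\theta,\theta'\in\Theta_m).
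\end{equation}
The diameter of $\Theta_m$ in this norm is at most $D=2K\sqrt{m+1}$.

Start from any $\theta^0=z^0\in\Theta_m$. For $i=1,\dots,k$, put $a_i=2/(i+1)$ and
\begin{equation}\label{eq:alg}
\begin{aligned}
y^i&=(1-a_i)\theta^{i-1}+a_iz^{i-1},\\
z^i&=\operatorname*{arg\,min}_{z\in\Theta_m}\big\{\eta\,i\ip{\bar G^i}{z}+\tfrac12|z-z^{i-1}|_{(s)}^2\big\},\\
\theta^i&=(1-a_i)\theta^{i-1}+a_iz^i .
\end{aligned}
\end{equation}
Here $\bar G^i$ is the average of $N$ fresh independent copies of $G(y^i)$, and
\[
\eta=\min\big\{1/(4L'),\ D\sqrt N/(vk^{3/2})\big\}.
\]
The output is $\hat F=F_\theta$, where $\theta\in\Theta$ is a measurably chosen sequence with truncation $\theta^k$. In Example~\ref{ex:rbm} one can take $\theta=\theta^k$. The next lemma is standard \cite{Lan,dA}, and Appendix~\ref{app:rate} proves the form we need.

\begin{lemma}\label{lem:acc}
The recursion \eqref{eq:alg} satisfies
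\[
\E f_M(\theta^k)-\min_{\Theta_m}f_M\le\frac{4L'D^2}{k^2}+\frac{3Dv}{\sqrt{kN}}+b .
\]
\end{lemma}

\begin{theorem}\label{thm:rate}
Suppose Assumptions~\ref{ass:cost}--\ref{ass:drift} hold with $s\le\beta$, and let $\tau$ be given by \eqref{eq:tau}. For all $k,N,M\ge1$ and $0\le m\le M$, with $h=2^{-M}$ and $n=2^m$,
\[
0\le\E[J(\hat F)-J^*]\lesssim L\Big(\frac{M}{k^2}+\frac{M^2h^{\beta-\tau/2}}{\sqrt{kN}}+M^{3/2}h^\beta+g(n)\Big).
\]
\end{theorem}

\begin{proof}
Let $\theta\in\Theta$ have truncation $\theta'\in\Theta_m$. By the Lipschitz property and \eqref{eq:block},
\[
|J(F_\theta)-f_M(\theta')|\le L\sum_{j>M}\E\|T_jX_j\|+Lg(n)\lesssim L\big(M^{1/2}h^\beta+g(n)\big).
\]
Apply this to $\hat F$ and to a minimizer of $J$. Then use Lemma~\ref{lem:acc} with $L'\lesssim L$, $D\lesssim M^{1/2}$, and the bounds on $v$ and $b$ from Proposition~\ref{prop:G}.
\end{proof}

\section{Asymptotically Optimal Allocation}\label{sec:alloc}

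\subsection{Computational Burden}
In Definition~\ref{def:cost}, take the spaces spanned by $\bar z$ and the ranges of $T_0,\dots,T_l$.
\begin{itemize}
\item \textbf{Gradient samples.} A sample at level $l$ costs $O(2^l)$, so one copy of $G$ has expected cost $O(\sum_l\omega_l2^l)=O(M)$. In the Schauder model the accompanying arithmetic has the same order, since coefficients and grid values are converted into each other in linear time. For the costs named in Example~\ref{ex:rbm}, a forward and a backward sweep of the grid give the value and the gradient.
\item \textbf{Mirror steps.} Each step is a projection onto $\Theta_m$ in a diagonal Euclidean norm, and it uses no queries. As in \cite{ZHP}, we charge it $O(n)$. For the ball in Example~\ref{ex:rbm} it is a rescaling.
\end{itemize}
The expected total work is therefore $O(kNM+kn)$.

\subsection{Budget Allocation}
\begin{corollary}\label{cor:budget}
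Under Assumptions~\ref{ass:cost}--\ref{ass:drift}, for all large $B$ the parameters can be chosen so that the expected work, including mirror steps, is at most $B$ and
\[
\E[J(\hat F)-J^*]\lesssim L\,B^{-\gamma}(\log B)^{5/2}.
\]
\end{corollary}

\begin{proof}
Given $M$, choose
\[
k=\lceil h^{-\beta/2}\rceil,\qquad N=\lceil h^{-\tau}/k\rceil,\qquad m=\lceil M\beta/(\beta+s)\rceil\le M .
\]
Theorem~\ref{thm:rate} and \eqref{eq:g} give error $\lesssim LM^2h^\beta$. Put $x=\beta+s$, so that $\beta\le x\le1$. Then
\[
(1+x)\Big(\frac\beta2+\frac\beta x\Big)=\frac{3\beta}2+\frac{\beta x}2+\frac\beta x\le1+2\beta .
\]
Thus $\beta/2+\beta/x\le\tau$, which gives $kn\lesssim h^{-\tau}$ and $kN\lesssim h^{-\tau}$. The work is at most a constant times $Mh^{-\tau}$. Take the largest $M$ for which this bound is at most $B$. Then $h^{-\tau}$ has order $B/\log B$, and the error is $\lesssim LB^{-\gamma}(\log B)^{2+\gamma}$. Finally, $\gamma\le1/2$.
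\end{proof}

\subsection{Discussion}
Consider Example~\ref{ex:rbm} and ignore logarithms. The finest mesh is $h=B^{-3/4}$, and there are $B^{3/16}$ mirror steps. A gradient sample has unit expected cost and second moment at most $h^{-1/3}$. Pathwise differences alone would give the bound $h^{-1/2}$, and hence the error $B^{-1/3}$. Switching between the two estimators supplies the remaining gain to $B^{-3/8}$.

\section{A Matching Lower Bound}\label{sec:lower}
We no longer require $s\le\beta$.

\begin{theorem}\label{thm:lower}
Let $Z$ be the Schauder model, and let $\beta+1/2\le\alpha\le2$. Suppose $\cF$ satisfies Assumption~\ref{ass:drift} and, for some $c_*>0$, contains every smooth $F$ with $F(0)=0$ and $C^\alpha$ norm at most $c_*$. Then there is $c=c(K,\alpha,\beta,c_*)>0$ with the following property. For every $B\ge1$ and every method with budget $B$, some convex $L$-Lipschitz $\Phi$ satisfies
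\[
\E[J(\hat F)-J^*]\ge cLB^{-\gamma}.
\]
\end{theorem}

In particular, Brownian motion with a ball of $W_0^{1,2}$ has the lower bound $cLB^{-3/8}$. The hard instances are problems \eqref{opt} with $\Gamma$ equal to the identity.

The idea is to hide a direction of descent in a block of $p$ coefficients. Cheap queries reveal nothing about it. An expensive query returns a $p$-dimensional subgradient, yet reveals only a bounded amount of information. So the number of expensive queries must be of order $p$.

We need four lemmas, all proved in Appendix~\ref{app:lower}. In this section $X$ is standard Gaussian in $\R^p$, and $c_0,\dots,c_4$ are new constants. For $\cS\subset\{-1,1\}^p$, put $\psi_0(x)=\max_{\sigma\in\cS}\ip\sigma x$. Let $\sigma(x)$ be the maximizer, which is unique almost everywhere.

\begin{lemma}\label{lem:code}
There is an absolute constant $c_0\in(0,1]$ such that, for all large $p$, some set $\cS$ of size $2^{\lfloor p/10\rfloor}$ has these properties.
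\begin{enumerate}
\item[(i)] $\sigma(X)$ is uniform on $\cS$, with mean zero and identity covariance.
\item[(ii)] $Q=\E[X\sigma(X)^{\top}]$ has operator norm at most $1$ and trace at least $c_0p$.
\item[(iii)] For $0<t\le1$, with probability at least $1-4t$ every $\sigma\in\cS\setminus\{\sigma(X)\}$ has $\ip\sigma X\le\psi_0(X)-t$.
\end{enumerate}
\end{lemma}

We now lower the affine pieces of $\psi_0$ by random amounts. For a constant $\delta\in(0,1)$ to be chosen later, set
\[
\kappa=6/\delta,\qquad t=\big(\delta/(120\kappa)\big)^2,\qquad a=t/(20\kappa).
\]
Let $[x]_\kappa$ denote $x$ clipped to $[-\kappa,\kappa]$. Draw the hidden direction $w$ uniformly from $\{-p^{-1/2},p^{-1/2}\}^p$. Given $w$, let $(E_\sigma)_{\sigma\in\cS}$ be independent exponential variables with rates $\mu_\sigma\in[1,2]$, chosen so that $H_\sigma=\min(E_\sigma,1)$ satisfies
\begin{equation}\label{eq:mean}
\E[H_\sigma\mid w]=\frac12+\frac{[\ip\sigma w]_\kappa}{20\kappa}.
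\end{equation}
Such rates exist because $(1-e^{-\mu})/\mu$ takes every value in $[0.45,0.55]$ for $\mu\in[1,2]$. Define
\[
\psi(x)=\max_{\sigma\in\cS}\{\ip\sigma x-tH_\sigma\},\qquad
U(u)=\E_X\big[\,|X+u|_1+\psi(X+u)\big],
\]
where $\E_X$ averages over an independent $X$ only. Both are random convex functions, and $\psi_0-t\le\psi\le\psi_0$.

\begin{lemma}\label{lem:plant}
For $p$ large in terms of $\delta$, we have $\nabla U(0)=-a(Qw+e)$ for a random vector $e$ with $\E|e|^2\le\delta^2$. The remainder $U(u)-U(0)-\ip{\nabla U(0)}u$ is at most $3|u|^2$ for $|u|\le1$. It is at least $c_1|u|^2$ for $|u|\le K$, where $c_1=(2\pi)^{-1/2}e^{-K^2/2}$.
\end{lemma}

\begin{lemma}\label{lem:info}
Suppose an adaptive randomized procedure chooses points $x\in\R^p$. At each point it is told all pairs $(\sigma,E_\sigma)$ for which $\sigma$ maximizes $\ip\sigma x-tE_\sigma$. It then returns a unit vector $\hat v$. If the expected number of points is at most $\delta^4p/2$, and $p$ is large in terms of $\delta$, then $\E\ip{Qw}{\hat v}^2\le3\delta^2$.
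\end{lemma}

\begin{lemma}\label{lem:dist}
Let $q\ge2$ be a power of two, and let $V'\subset C$ be a subspace of dimension at most $q/2$. In the Schauder model, $\Prob\big(\dist(Z,V')<q^{-\beta}/32\big)\le e^{-q/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling $\Phi$ we may take $L=2$. Let $p$ and $q$ be powers of two with
\begin{equation}\label{eq:pq}
p\ge\bar p,\qquad q\ge p^{1+1/\beta},\qquad B\le\delta^4pq/8,
\end{equation}
where $\bar p$ is a large constant power of two, fixed after $\delta$. We show that the worst-case error is at least a constant times $q^{-\beta}p^{-s}$.

\emph{Step 1: the cost functional.}
Let $\xi=\xi_j$, where $p_j=p$. Then $\xi(Z)$ is standard Gaussian, and $|\xi(F)|\le Kp^{-s}$ for $F\in\cF$. Fix a smooth $\chi$ with compact support in $(0,1)$ and $\chi(1/2)=1$, and put $\chi_i(u)=\chi(pu-i+1)$. The drift
\[
F^w=\tfrac12\rho\,p^{-\beta}\sum_{i=1}^pw_i\chi_i
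\]
has $\xi(F^w)=\rho w$. Its bumps are disjoint, of width $1/p$ and of height proportional to $\rho p^{-\beta-1/2}$. Its $C^\alpha$ norm is therefore $O(\rho p^{s})$. So there is $c_2=c_2(\alpha,c_*)>0$ such that $F^w\in\cF$ whenever $0\le\rho\le c_2p^{-s}$.

Let $V$ be the largest of the method's subspaces with dimension at most $q/4$, or $\{0\}$ if there is none. The space $V'=V+\operatorname{span}(\chi_1,\dots,\chi_p)$ has dimension at most $q/2$, since $q\ge p^3$. Put $r(y)=\dist(y,V')$ and $\lambda=q^{-\beta}/64$, and define
\begin{equation}\label{eq:hard}
\Phi(y)=\lambda|\xi(y)|_1+\max\big\{\lambda\psi_0(\xi(y))+\lambda,\ \ \lambda\psi(\xi(y))+r(y)\big\}.
\end{equation}
This functional is convex. The functions $\psi_0$ and $\psi$ are $1$-Lipschitz for $|\cdot|_1$. By \eqref{eq:xi} and \eqref{eq:pq}, the Lipschitz constant of $\Phi$ is at most $1+8\lambda p^{1+\beta}\le2$.

\emph{Step 2: what the method learns.}
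Near a point of $V$ we have $r<\lambda$. There the first branch of the maximum is the larger one, so the reply does not depend on $w$ or $(E_\sigma)$. A query at $y\notin V$ costs more than $q/4$. The expected number of such queries is thus at most $4B/q\le\delta^4p/2$. Moreover,
\[
\psi(x)=\max\Big\{\psi_0(x)-t,\ \max_\sigma\big(\ip\sigma x-tE_\sigma\big)\Big\}.
\]
Hence the information given in Lemma~\ref{lem:info} at $x=\xi(y)$ determines $\Phi$ near $y$.

Put $\hat u=\xi(\hat F)$ and $\hat v=\hat u/|\hat u|$, using a fixed unit vector if $\hat u=0$. By Lemmas~\ref{lem:plant} and~\ref{lem:info},
\begin{equation}\label{eq:zeta}
\zeta:=|\ip{Qw}{\hat v}|+|e|\quad\text{satisfies}\quad\E\zeta^2\le9\delta^2 .
\end{equation}

\emph{Step 3: reduction to $U$.}
Since $r$ is a seminorm and $Z$ is symmetric, $\E r(Z+F)\ge\E r(Z)$ for every $F$. Keeping only the second branch in \eqref{eq:hard} gives
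\[
J(\hat F)\ge\lambda U(\hat u)+\E r(Z).
\]
The first branch exceeds the second by at most $2\lambda-r$, and $r(Z+F^w)=r(Z)$. Lemma~\ref{lem:dist} therefore gives
\[
J(F^w)\le\lambda U(\rho w)+\E r(Z)+2\lambda e^{-q/2}.
\]
Whenever $F^w\in\cF$, it follows that
\begin{equation}\label{eq:reduce}
J(\hat F)-J^*\ge\lambda\big(U(\hat u)-U(\rho w)-2e^{-q/2}\big).
\end{equation}

\emph{Step 4: the gap.}
Put
\[
c_3=\min\{c_2,c_0/12\},\qquad c_4=\max\{3K,9/(4c_1)\},\qquad \delta=c_0c_3/(4c_4).
\]
None of $c_0,\dots,c_4$ depends on $\delta$, so this choice is legitimate. Note that $\delta\le c_0/4$. Let $R=\min\{p^{-s},a\}$ and $\rho=c_3R$, so that $F^w\in\cF$ and $\rho\le1$. We have $\E\ip{Qw}w=\tr Q/p\ge c_0$ and $3\rho\le c_0a/4$. By Lemma~\ref{lem:plant},
\[
\E[U(\rho w)-U(0)]\le-a\rho(c_0-\delta)+3\rho^2\le-\tfrac12c_0c_3\,aR .
\]
The same lemma and the bound $|\hat u|\le Kp^{-s}$ give
\[
U(\hat u)-U(0)\ge-a\zeta|\hat u|+c_1|\hat u|^2\ge-\min\Big\{aKp^{-s}\zeta,\ \frac{a^2\zeta^2}{4c_1}\Big\}.
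\]
By \eqref{eq:zeta}, the expectation of the right side is at least $-c_4\delta aR=-\tfrac14c_0c_3\,aR$. Substitute both estimates into \eqref{eq:reduce} and use $R\ge ap^{-s}$. Since $q\ge p^3$, for $\bar p$ large we obtain
\[
\E[J(\hat F)-J^*]\ge\lambda\big(\tfrac14c_0c_3a^2p^{-s}-2e^{-q/2}\big)\ge c'q^{-\beta}p^{-s},
\]
with $c'>0$ depending only on $K,\alpha,\beta,c_*$. This expectation includes the randomness of $\Phi$, so the bound holds for at least one realization.

\emph{Step 5: choice of $p$ and $q$.}
Conditions \eqref{eq:pq} can be met with $p$ of order $B^{\beta/(1+2\beta)}$ and $q$ of order $p^{1+1/\beta}$. The bound then has order
\[
p^{-(1+\beta+s)}\asymp B^{-\beta(2\alpha+1)/(4\beta+2)}.
\]
They can also be met with $p=\bar p$ and $q$ of order $B$, which gives order $B^{-\beta}$. The larger of the two bounds has order $B^{-\gamma}$.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:conc}
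Corollary~\ref{cor:budget} and Theorem~\ref{thm:lower} identify \eqref{eq:gamma} as the optimal budget exponent for convex Lipschitz drift optimization. For Brownian noise and $\alpha\ge3/2$, optimizing over an infinite-dimensional set of drifts is, up to logarithms, as cheap as computing one expectation. For $1\le\alpha<3/2$ it is polynomially more expensive.

Three questions remain open. The two bounds differ by a factor $(\log B)^{5/2}$. Drifts with $\alpha<\beta+1/2$ and non-Gaussian driving processes are not covered. Finally, the lower bound is a worst case over costs, so a particular cost such as linear holding cost may admit a faster method.

\appendix

\section{Proofs from Section~\ref{sec:rate}}\label{app:rate}

\subsection{Proof of Lemma~\ref{lem:acc}}
Write $f=f_M$, and let $\theta^*$ minimize $f$ on $\Theta_m$. Put $A_i=i(i+1)/2$ and $d_i=|z^i-z^{i-1}|_{(s)}$. Then $A_ia_i=i$, $A_i(1-a_i)=A_{i-1}$ and $A_ia_i^2\le2$. Also $\theta^i-y^i=a_i(z^i-z^{i-1})$. Applying \eqref{eq:smooth} at $y^i$ and then using convexity gives
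\[
A_i\big(f(\theta^i)-f(\theta^*)\big)\le A_{i-1}\big(f(\theta^{i-1})-f(\theta^*)\big)+i\ip{\nabla f(y^i)}{z^i-\theta^*}+L'd_i^2 .
\]
Let $\varepsilon^i$ be $\bar G^i$ minus its conditional mean given the past. By Proposition~\ref{prop:G}, $\E|\varepsilon^i|_{(-s)}^2\le v^2/N$ and
\[
\ip{\nabla f(y^i)}{z^i-\theta^*}\le\ip{\bar G^i-\varepsilon^i}{z^i-\theta^*}+b .
\]
The optimality condition for $z^i$ and Young's inequality give, respectively,
\begin{align*}
i\ip{\bar G^i}{z^i-\theta^*}&\le\frac{|z^{i-1}-\theta^*|_{(s)}^2-|z^i-\theta^*|_{(s)}^2-d_i^2}{2\eta},\\
-i\ip{\varepsilon^i}{z^i-\theta^*}&\le-i\ip{\varepsilon^i}{z^{i-1}-\theta^*}+\eta i^2|\varepsilon^i|_{(-s)}^2+\frac{d_i^2}{4\eta}.
\end{align*}
The total coefficient of $d_i^2$ is $L'-1/(4\eta)\le0$, and $\ip{\varepsilon^i}{z^{i-1}-\theta^*}$ has mean zero. Summing over $i$ and using the choice of $\eta$, we get
\[
A_k\E[f(\theta^k)-f(\theta^*)]\le\frac{D^2}{2\eta}+\frac{\eta k^3v^2}N+A_kb\le2L'D^2+\frac{3Dvk^{3/2}}{2\sqrt N}+A_kb .
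\]
Divide by $A_k\ge k^2/2$.\qed

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:code}}
We use a random linear code. Let $k=\lfloor p/10\rfloor$, draw $u_1,\dots,u_p$ independently and uniformly from $\mathbb F_2^k$, and let
\[
\cS=\big\{((-1)^{u_i\cdot x})_{i\le p}:x\in\mathbb F_2^k\big\}.
\]
For $x\ne0$, Hoeffding's inequality shows that the corresponding word has fewer than $p/4$ negative entries with probability at most $e^{-p/8}$. The $u_i$ fail to be distinct and nonzero with probability at most $p^22^{-k}$. Since $2^ke^{-p/8}+p^22^{-k}\to0$, for large $p$ we can fix a choice that avoids all these events.

Then $\cS$ is a group of size $2^k$ under coordinatewise multiplication, and distinct words differ in at least $p/4$ places. The coordinates are distinct nontrivial characters of $\mathbb F_2^k$, so a uniform word has mean zero and identity covariance. The law of $X$ is invariant under multiplication by any word, so $\sigma(X)$ is uniform. This proves (i).

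For unit vectors $u,u'$, Cauchy--Schwarz gives $\ip u{Qu'}=\E[\ip uX\ip{\sigma(X)}{u'}]\le1$. Also $\tr Q=\E\psi_0(X)$. Sudakov's inequality \cite[Theorem 3.18]{LedTal} states that $\E\max_{\sigma\in\cS}\ip\sigma X\ge c\,\ell\sqrt{\log|\cS|}$, with $c>0$ absolute, if the points of $\cS$ are at mutual distance at least $\ell$. Here we can take $\ell=\sqrt p$, which proves (ii).

For (iii), let $A_\sigma=\{x:\sigma(x)=\sigma\}$ and $\epsilon=2t/p$. If $x\in A_\sigma$ and $\sigma'\ne\sigma$, then
\[
\ip{\sigma-\sigma'}{x+\epsilon\sigma}\ge\epsilon p/2=t .
\]
The translates $A_\sigma+\epsilon\sigma$ are therefore disjoint and lie in the event in (iii). Their total Gaussian measure is
\[
\E\exp\big(-\epsilon\psi_0(X)-\epsilon^2p/2\big)\ge1-\epsilon\,\E|X|_1-\epsilon^2p/2\ge1-4t.
\]
This proves (iii).\qed

\subsection{Proof of Lemma~\ref{lem:plant}}
Put $\Delta=\psi_0-\psi$, which takes values in $[0,t]$. By \eqref{eq:gauss}, symmetry of $X$, and $\E\sigma(X)=0$, we have $\nabla U(0)=-\E_X[X\Delta(X)]$. Hence $\nabla U(0)=-a(Qw+e)$ with $e=e_1+e_2+e_3$, where
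\begin{align*}
e_1&=20\kappa\,\E_X\big[X\big(\Delta(X)/t-H_{\sigma(X)}\big)\big],\\
e_2&=20\kappa\sum_{\sigma\in\cS}\big(H_\sigma-\E[H_\sigma\mid w]\big)\,\E[X\mathbf 1_{\{\sigma(X)=\sigma\}}],\\
e_3&=\E_X\big[X\big([\ip{\sigma(X)}w]_\kappa-\ip{\sigma(X)}w\big)\big].
\end{align*}
This decomposition uses \eqref{eq:mean} and $\E X=0$.

On the event in Lemma~\ref{lem:code}(iii), $\Delta(X)/t=H_{\sigma(X)}$. Elsewhere both sides lie in $[0,1]$. So \eqref{eq:gauss} gives $|e_1|\le40\kappa\sqrt t=\delta/3$.

Given $w$, the summands of $e_2$ are independent and centered. Cauchy--Schwarz and the uniformity of $\sigma(X)$ give
\[
\E|e_2|^2\le(20\kappa)^2\sum_\sigma|\cS|^{-1}\E\big[|X|^2\mathbf 1_{\{\sigma(X)=\sigma\}}\big]=(20\kappa)^2p/|\cS| .
\]
This is at most $\delta^2/9$ for large $p$.

For $e_3$, use $([x]_\kappa-x)^2\le x^4/\kappa^2$ and the bound $\E\ip\sigma w^4\le3$ for each fixed $\sigma$. With \eqref{eq:gauss}, these give $\E|e_3|^2\le3/\kappa^2\le\delta^2/9$. Altogether $\E|e|^2\le\delta^2$.

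We turn to the remainder. The even function $x\mapsto\E|X_1+x|$ has second derivative $2(2\pi)^{-1/2}e^{-x^2/2}$. So for $|u|\le K$, the $\ell_1$ term contributes between $c_1|u|^2$ and $|u|^2$. The contribution of $\psi$ is nonnegative by convexity. This proves the lower bound.

For the upper bound, write $u=\rho u'$ with $|u'|=1$ and $0\le\rho\le1$, and put $Y=\ip X{u'}$. A Gaussian change of measure, Lemma~\ref{lem:code}(i) and Cauchy--Schwarz give
\[
\E\psi_0(X+u)-\E\psi_0(X)=\int_0^\rho\E\big[\ip{\sigma(X)}{u'}(e^{xY-x^2/2}-1)\big]dx\le\int_0^\rho(e^{x^2}-1)^{1/2}dx\le\rho^2 .
\]
The remainder for $\Delta$ equals $\E_X[\Delta(X)(e^{\rho Y-\rho^2/2}-1-\rho Y)]$. Its absolute value is at most $t(e^{\rho^2}-1-\rho^2)^{1/2}\le\rho^2$. The three contributions add up to at most $3\rho^2$.\qed

\subsection{Proof of Lemma~\ref{lem:info}}
Fix $w$ and the procedure's random seed. Call a word $\sigma$ \emph{disclosed} once $E_\sigma$ has been reported. Suppose the points so far are $x_1,\dots,x_i$, and the corresponding maxima are $m_1,\dots,m_i$. All that the record says about an undisclosed word is that
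\[
E_\sigma>b_\sigma:=\max_{i'\le i}\big(\ip\sigma{x_{i'}}-m_{i'}\big)_+/t .
\]
Given the record, the undisclosed variables are therefore independent and have densities. Almost surely no two of them tie at the next point. So each point discloses at most one new word.

Put $\nu=\delta^2p/2$, and consider the record of the first $\lfloor\nu\rfloor$ points, or of all points if the procedure stops sooner. Fix which words are disclosed at which steps. The record is then a function of the disclosed values. By Fubini's theorem, these values have density
\[
\prod_{\sigma\text{ disclosed}}\mu_\sigma e^{-\mu_\sigma E_\sigma}\prod_{\sigma\text{ undisclosed}}e^{-\mu_\sigma b_\sigma}
\]
on a set of consistent values that does not depend on the rates. Since $1\le\mu_\sigma\le2$, this density is at most $2^\nu$ times the density obtained when all rates equal $1$.

When all rates equal $1$, the record is independent of $w$. Since $|Q^\top\hat v|\le1$, Hoeffding's inequality then bounds the probability of $|\ip{Qw}{\hat v}|>\delta$ by $2e^{-p\delta^2/2}=2e^{-\nu}$. Averaging over $w$ and the seed, under the true rates we get
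\[
\Prob\big(\text{at most $\nu$ points are used and }|\ip{Qw}{\hat v}|>\delta\big)\le2(2/e)^\nu\le\delta^2
\]
for large $p$. By Markov's inequality, more than $\nu$ points are used with probability at most $\delta^2$. Since $|\ip{Qw}{\hat v}|\le1$, it follows that $\E\ip{Qw}{\hat v}^2\le3\delta^2$.\qed

\subsection{Proof of Lemma~\ref{lem:dist}}
Take $j$ with $p_j=q$. If $\dist(Z,V')<q^{-\beta}/32$, then by \eqref{eq:xi} the standard Gaussian vector $\xi_j(Z)\in\R^q$ lies within Euclidean distance $\sqrt q/8$ of the subspace $\xi_j(V')$. The squared distance to that subspace is chi-squared with at least $q/2$ degrees of freedom. For $0<x<1$, Chernoff's bound gives $\Prob(\chi^2_\ell\le x\ell)\le(ex)^{\ell/2}$. With $\ell=q/2$ and $x=1/32$, the probability is at most $(e/32)^{q/4}\le e^{-q/2}$.\qed

\end{document}
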